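\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{\|#1\|_{\circ}}
\newcommand{\dn}[1]{\|#1\|_{*}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\cert}{cert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Rel}{Release}

\title{Private Equilibria Without a Mediator:\\ Optimal Rates for Stochastic Variational Inequalities in $\ell_p$ Geometry}
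\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private algorithms for stochastic variational inequalities (SVIs) have one curator compute and privatize the whole solution. When the SVI describes a game, each coordinate belongs to a different player. We ask how close to equilibrium $d$ players can get if each runs its own $\epsilon$-differentially private algorithm on the same $n$ samples, with public randomness but no shared secret. For bounded monotone operators on a box in the $\ell_p$ setup, we show that the optimal strong VI-gap is $\Theta(\min\{(\sqrt d/n\epsilon)^{1/2},(n\epsilon)^{-1/3}\})$ for every $p\in[1,2]$. For operators that are also Lipschitz, the rate depends on the geometry:
\[
\Theta\Big(\min\Big\{\big(d^{1-1/p}/n\epsilon\big)^{1/2},\ (n\epsilon)^{-p/(4p-2)}\Big\}\Big).
\]
The dimension-free exponent thus moves from $1/3$ at $p=2$ to $1/2$ at $p=1$. For $1<p<2$, our proof that the second term is achievable assumes an equilibrium well inside the box. The bounds match up to universal constants, and the lower bound for Lipschitz operators holds for bilinear games. The main tool for the upper bounds shows that a Lipschitz monotone operator responds to independent errors only through their $\ell_2$ size, which can be far smaller than their $\ell_p$ size.
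\end{abstract}

\section{Introduction}
A stochastic variational inequality (SVI) is given by a convex set $\cZ\subset\R^d$ and a monotone operator $G_\cD(z)=\E_{x\sim\cD}[g(z;x)]$. From a sample $S\sim\cD^n$, one wishes to approximate a point $z^*\in\cZ$ with
\begin{equation}\label{eq:svi}
\ip{G_\cD(z^*)}{z^*-u}\le 0\qquad\text{for all }u\in\cZ .
\end{equation}
Stochastic saddle point problems (SSPs) are a special case. Bassily, Guzm\'an and Menart \cite{BGM24} studied \eqref{eq:svi} under differential privacy (DP). For bounded Lipschitz operators they obtained strong VI-gap $\tilde O(1/\sqrt n+\sqrt d/n\epsilon)$ in every $\ell_p$ setup with $p\in[1,2]$.

Games with many players are a principal reason to go beyond SSPs. There $\cZ$ is a product of action sets, $g_j$ is the marginal cost of player $j$, and \eqref{eq:svi} defines a Nash equilibrium. The algorithm of \cite{BGM24} then acts as a mediator. It draws noise in secret, gives every player an action computed from that same noise, and protects the data against an observer of all $d$ actions.

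Suppose instead that each player obtains its action through a private computation of its own. The players might be separate organizations with separate privacy budgets. They might also be clients of a server that answers every request afresh, as in private prediction \cite{DF18}. Each computation now releases a single number, so the factor $\sqrt d$ might disappear. On the other hand, the players' errors are independent, and coordinates taken from different approximate equilibria need not form an approximate equilibrium. This second difficulty is absent for the two sides of a zero-sum game, whose near-optimal strategies can be paired freely. In this work we determine the net effect.

\subsection{Contributions}
We call an algorithm \emph{separately private} if each player's action is DP and the actions are independent given the data and the public randomness (Definition~\ref{def:sep}). Our rates are expressed through
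\begin{equation}\label{eq:psi}
\Psi_p(d,N)=\min\Big\{\Big(\frac{d^{1-1/p}}{N}\Big)^{1/2},\ N^{-\frac{p}{4p-2}}\Big\}.
\end{equation}
The two terms coincide at $d=N^{p/(2p-1)}$. For $d$ players with scalar actions and $p\in[1,2]$, we prove the following minimax rates for the strong VI-gap.
\begin{center}
\begin{tabular}{lll}
\toprule
Operator & Rate & Condition for the upper bound\\
\midrule
bounded & $\Theta(\Psi_2(d,n\epsilon))$ & none\\
bounded and Lipschitz & $\Theta(\Psi_p(d,n\epsilon))$ & $p\in\{1,2\}$, or $d\le(n\epsilon)^{p/(2p-1)}$, or an interior game\\
\bottomrule
\end{tabular}
\end{center}
Our algorithms for scalar actions satisfy pure DP and use no public randomness. The lower bounds allow both approximate DP and public randomness.

These rates differ from the mediated ones in three ways. First, they tend to zero uniformly in the number of players, whereas a jointly private solution on a box needs $\tilde\Omega(\sqrt d)$ samples even for linear losses \cite{BUV14}. For Lipschitz operators with $p=1$ and constant $\epsilon$, any number of players attain the non-private rate $n^{-1/2}$. Second, the exponent depends on $p$. Third, the lower bounds do not come from minimization: in the Euclidean setup, smooth minimization with an interior solution admits the rate $(n\epsilon)^{-2/5}$, while bilinear games require $(n\epsilon)^{-1/3}$. We also determine the Euclidean rate for players with $k$-dimensional actions, up to a factor logarithmic in $1/\delta$.

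Two questions are left open. For Lipschitz operators with $1<p<2$, large $d$ and no interior equilibrium, we place the exponent only between $1/3$ and $p/(4p-2)$. Also, our lower bounds do not apply when all players share secret randomness.

\subsection{Related Work}
Private SVIs were introduced in \cite{BG23}. Near-optimal strong-gap rates are known for Euclidean SSPs \cite{BGM23} and for SSPs and SVIs in $\ell_p$ setups \cite{BGM24}. Nearly dimension-free rates are known for smooth SSPs on simplices \cite{GGP24}, and in bilevel problems one can avoid paying for the dimension of an unreleased inner variable \cite{LL25}. All of these works have a single curator. The closest antecedent of our Lemma~\ref{lem:noise} is the bound of \cite{GGP24} on the bias of a smooth gradient under random sparsification. Concentration under independent play is also a familiar theme for large games \cite{AS13}.

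Our privacy model is the prediction interface of Dwork and Feldman \cite{DF18}, applied to the coordinates of an equilibrium. In prediction the loss is a sum over queries, so the answers need not be consistent with one another. There, the overhead of aggregating models trained on disjoint blocks can be reduced or removed \cite{DF20}. We show that for equilibria such aggregation is optimal. Per-recipient guarantees also appear as marginal DP \cite{KMRR15}, a relaxation of joint DP \cite{KPRU14,HHRW16}. In those works the data are the players' own types and a mediator is present.

Several of our ingredients are standard. The upper bound for bounded operators combines subsample-and-aggregate \cite{NRS07} with output perturbation \cite{CMS11,ZTOH22}. Algorithm~\ref{alg:logit} computes a variant of the logit equilibrium \cite{MP95}, and its generalization bound is a vector form of a second-moment argument in \cite{FV18}. The lower bound adapts the fingerprinting identity \cite{DSSUV15} to the disagreement between two runs, a quantity close in spirit to replicability \cite{ILPS22}. To our knowledge, the problem, the lower bounds and the $p$-dependent upper bounds are new.

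\section{Preliminaries}\label{sec:prelim}
Throughout, $p\in[1,2]$, $1/p+1/q=1$, $\epsilon\in(0,1]$ and $n\epsilon\ge1$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are universal. We write $\clip_r$ for the projection of $\R$ onto $[-r,r]$.

\paragraph{Stochastic Monotone Games.}
Player $j\in[d]$ acts in $[-r_j,r_j]$, where $r_j>0$, and $\cZ=\prod_j[-r_j,r_j]$. For each data point $x$, the operator $g(\cdot;x):\cZ\to\R^d$ is continuous and monotone, that is, $\ip{g(z;x)-g(z';x)}{z-z'}\ge0$. We normalize so that
\[
\|r\|_p=1\qquad\text{and}\qquad\|g(z;x)\|_q\le1 .
\]
The operator is \emph{$\beta$-Lipschitz} if $\|g(z;x)-g(z';x)\|_q\le\beta\|z-z'\|_p$ for all $z,z',x$. For a general radius $R=\|r\|_p$ and operator bound $L$, multiply all gaps by $LR$ and replace $\beta$ by $\beta R/L$. We write $G_S=\frac1n\sum_i g(\cdot;x_i)$. The game is \emph{interior} if \eqref{eq:svi} has a solution in $\cZ/8$. This models an unconstrained game with a known bound on each equilibrium action.

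\paragraph{Gaps and Certificates.}
As in \cite{BGM24}, the strong VI-gap of an algorithm $\cA$ is
\[
\Gap(\cA)=\E_{\cA,S}[\gap(\cA(S))],\qquad \gap(z)=\max_{u\in\cZ}\ip{G_\cD(u)}{z-u}.
\]
The function $\gap$ is convex, $1$-Lipschitz in $\ell_p$ and at most $2$ on $\cZ$. By monotonicity it is bounded by an accuracy certificate \cite{NOR10}: for any $z_1,\dots,z_T\in\cZ$,
\begin{equation}\label{eq:cert}
\gap\Big(\frac1T\sum_tz_t\Big)\le\cert(z_1,\dots,z_T):=\max_{u\in\cZ}\frac1T\sum_t\ip{G_\cD(z_t)}{z_t-u}.
\end{equation}

\paragraph{A Weighted Euclidean Norm.}
Let $\wn z^2=\sum_jr_j^{p-2}z_j^2$, with inner product $\ip\cdot\cdot_\circ$ and dual norm $\dn\cdot$. The weights $r_j^p$ sum to one, so Jensen's inequality and duality give
\begin{equation}\label{eq:norms}
\|z\|_p\le\wn z,\qquad\dn v\le\|v\|_q,\qquad|z_j|\le r_j^{1-p/2}\wn z,\qquad\max_{z\in\cZ}\wn z=1 .
\end{equation}

\paragraph{Differential Privacy \cite{DMNS06}.}
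Two datasets are adjacent if they differ in one entry. A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(S)\in E]\le e^\epsilon\Pr[M(S')\in E]+\delta$ for all adjacent $S,S'$ and all events $E$. We omit $\delta$ when it is zero.

\begin{definition}\label{def:sep}
An algorithm is \emph{separately $(\epsilon,\delta)$-DP} if it outputs $(M_1(S,\omega),\dots,M_d(S,\omega))\in\cZ$, where $\omega$ is a public random string independent of $S$, the mechanisms $M_j$ use independent private coins, and $M_j(\cdot,\omega)$ is $(\epsilon,\delta)$-DP for every $j$ and $\omega$.
\end{definition}

The full action profile need not be private. By advanced composition \cite{DR14}, however, any $k$ actions of a separately $\epsilon$-DP algorithm, even adaptively chosen ones, are jointly $(O(\epsilon\sqrt{k\log(1/\delta)}+k\epsilon^2),\delta)$-DP.

\subsection{Example of a Non-Euclidean Game}
In Cournot competition, firm $j$ produces $z_j\in[0,2r_j]$ at unit cost $c_j(x)$ and sells at price $a(x)-b(x)\sum_lz_l$, where $b(x)\ge0$. Its marginal loss is
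\[
g_j(z;x)=c_j(x)-a(x)+b(x)\Big(z_j+\sum_lz_l\Big).
\]
This operator is monotone. If $a$, $b$, the $c_j$ and the total capacity are bounded, then in the $\ell_1$ setup it is bounded and Lipschitz with constants independent of $d$. Theorem~\ref{thm:logit} gives gap $O((n\epsilon)^{-1/2})$ for any number of firms, even if many of them produce nothing at equilibrium.

\section{Independent Noise in Monotone Games}\label{sec:noise}
In our algorithms all players compute the same deterministic profile $z$, and each then perturbs its own coordinate. A perturbation $\xi$ changes the gap by at most $\|\xi\|_p$. This section shows that for Lipschitz operators, independent unbiased perturbations cost much less.

\begin{lemma}\label{lem:noise}
Let $G:\cZ\to\R^d$ be monotone and $\beta$-Lipschitz, and let $z\in\cZ$. Suppose that $\xi$ has independent mean-zero coordinates and $z+\xi\in\cZ$. Then, with $\varsigma^2=\E\|\xi\|_2^2$,
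\[
\E\max_{u\in\cZ}\Big\{\ip{G(z+\xi)}{z+\xi-u}-\ip{G(z)}{z-u}\Big\}\le7\beta\varsigma .
\]
\end{lemma}

\paragraph{Key Proof Ideas.}
Each coordinate of $\xi$ moves $G$ only slightly, so $G(z+\xi)$ concentrates around its mean. The difficulty is that this mean may be far from $G(z)$. For example, take $p=1$, $z=0$, $\xi_j=\pm1/d$ and the $1$-Lipschitz operator $G(z)=\|z\|_1\cdot\mathbf 1$. The bias is constant although $\varsigma=d^{-1/2}$. Monotonicity excludes this. We move $z+\xi$ a fraction $t$ of the way toward $u$ and apply monotonicity to that point and $z$. This bounds the bias in the direction $z-u$ by $O(\beta t)$ plus $1/t$ times the correlation between $G$ and $\xi$. By independence, that correlation is at most $\beta\varsigma^2$.

\paragraph{Unbiased Feasible Noise.}
Lemma~\ref{lem:noise} needs noise that is unbiased and keeps each action in its interval. Clipped Laplace noise is biased, so we correct its center. Let $\Lambda$ have density $e^{-|t|}/2$ and put $\chi(c)=\E\clip_r(c+\sigma\Lambda)$, an increasing bijection from $\R$ to $(-r,r)$. Define
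\[
\Rel_{r,\sigma}(a)=\clip_r\big(\chi^{-1}(a)+\sigma\Lambda\big).
\]

\begin{lemma}\label{lem:release}
$\Rel_{r,\sigma}(a)$ has mean $a$ and variance at most $2\sigma^2$. Suppose a statistic $a(S)\in(-r,r)$ satisfies, for all adjacent $S,S'$,
\[
|a(S)-a(S')|\le\frac{\epsilon\sigma}4\qquad\text{and}\qquad\Big|\artanh\frac{a(S)}r-\artanh\frac{a(S')}r\Big|\le\frac\epsilon4 .
\]
Then $\Rel_{r,\sigma}(a(S))$ is $\epsilon$-DP.
\end{lemma}

The second condition asks that the distance to the boundary be stable in relative terms. Both lemmas are proved in Appendix~\ref{app:noise}.

\section{Optimal Rates for Separately Private $\ell_p$ Games}\label{sec:rates}
We give one algorithm for each term of \eqref{eq:psi}, followed by the lower bound. Both algorithms solve strongly monotone subproblems exactly, and we do not study their oracle complexity. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}.

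\paragraph{A Regularized Logit Equilibrium.}
Algorithm~\ref{alg:logit} uses one regularizer for each condition of Lemma~\ref{lem:release}. A quadratic term makes the equilibrium stable, and hence makes each player's marginal cost stable. An entropy term turns stability of the marginal cost into stability of $\artanh(z_j/r_j)$. Let $h(a)=\int_0^a\artanh(t)\,dt$, which takes values in $[0,\ln2]$ on $[-1,1]$.

\begin{algorithm}[h]
\caption{Regularized Logit Equilibrium}\label{alg:logit}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, Lipschitz constant $\beta$, privacy parameter $\epsilon$
\STATE Set $\lambda=\big((1+\beta)d^{1-1/p}/n\epsilon\big)^{1/2}$. If $\lambda>1$, output $0$.
\STATE Set $\Delta=2/(\lambda n)$, $\mu=4(1+\beta)\Delta/\epsilon$ and $\sigma_j=4r_j^{1-p/2}\Delta/\epsilon$.
\STATE Let $\psi(z)=\frac\lambda2\wn z^2+\mu\sum_jr_jh(z_j/r_j)$, and let $z_S$ solve $G_S(z)+\nabla\psi(z)=0$.
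\STATE \textbf{Output of player $j$:} $\Rel_{r_j,\sigma_j}\big((z_S)_j\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:logit}
For $\beta$-Lipschitz operators, Algorithm~\ref{alg:logit} is separately $\epsilon$-DP and has
\[
\Gap=O\Big(\sqrt{(1+\beta)\,d^{1-1/p}/n\epsilon}\Big).
\]
\end{theorem}

\paragraph{Averaging Over Blocks.}
Stability in a norm allows one sample to concentrate its influence on one player, which is the source of the factor $d^{1-1/p}$ above. Algorithm~\ref{alg:block} averages solutions computed on disjoint blocks. A sample then moves coordinate $j$ by at most $2r_j$ divided by the number of blocks. We use a stable solver within each block, which gives a second and better bound for players with large $r_j$.

\begin{algorithm}[h]
\caption{Block-Averaged Proximal Point}\label{alg:block}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, block size $s\in[n]$, variant (a) with $\cK=\cZ$ or variant (b) with $\cK=\cZ/4$
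\STATE Set $\eta=1/\sqrt s$ and $\Delta_j=\frac4n\min\{s\,r_j,\ \sqrt s\,r_j^{1-p/2}\}$. Form $\lfloor n/s\rfloor$ disjoint blocks of size $s$.
\FOR{each block $(x_1,\dots,x_s)$}
\STATE Set $z_0=0$. For $t=1,\dots,s$, let $z_t\in\cK$ be the unique point with\\
\quad$\eta\ip{g(z_t;x_t)}{u-z_t}+\ip{z_t-z_{t-1}}{u-z_t}_\circ\ge0$ for all $u\in\cK$.
\ENDFOR
\STATE Let $\bar z$ be the average of the iterates $z_0,\dots,z_{s-1}$ of all blocks.
\STATE \textbf{Output of player $j$:} (a) $\clip_{r_j}(\bar z_j+\Lambda_j\Delta_j/\epsilon)$, with $\Lambda_j$ a fresh copy of $\Lambda$; (b) $\Rel_{r_j/2,\,4\Delta_j/\epsilon}(\bar z_j)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:block}
For a suitable $s$, Algorithm~\ref{alg:block} is separately $\epsilon$-DP and satisfies the following.
\begin{enumerate}
\item[(a)] Variant (a) has $\Gap=O(\Psi_2(d,n\epsilon))$, with no Lipschitz assumption.
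\item[(b)] If $n\epsilon\ge48$, the operator is $\beta$-Lipschitz and the game is interior, then variant (b) has $\Gap=O\big((1+\beta)(n\epsilon)^{-p/(4p-2)}\big)$.
\end{enumerate}
\end{theorem}
When $n\epsilon<48$, the constant output $0$ meets the bound in (b).

\paragraph{Lower Bound.}
\begin{theorem}\label{thm:lower}
There is a universal constant $d_0$ such that the following holds for $d\ge d_0$ and $\delta\le1/(100n)$.
\begin{enumerate}
\item[(a)] There is a bilinear SSP with at most $d$ scalar players and a $1$-Lipschitz saddle operator on which every separately $(\epsilon,\delta)$-DP algorithm has $\Gap=\Omega(\Psi_p(d,n\epsilon))$ for some distribution $\cD$. The game defined by $\cD$ is interior.
\item[(b)] There is a convex-concave SSP, with no bound on the Lipschitz constant of its operator, for which the same holds with $\Omega(\Psi_2(d,n\epsilon))$.
\end{enumerate}
\end{theorem}

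The hard game contains $m$ pairs of twins. The twins of a pair must agree with each other, and must track a parameter that is visible in a $1/m$ fraction of the samples. A private action can respond to the data only in proportion to its own dispersion. For independent twins, this dispersion appears as disagreement. Further players penalize both kinds of error through an embedding of $\ell_2^m$ into $\ell_1^{O(m)}$. Keeping the operator Lipschitz from $\ell_p$ to $\ell_q$ scales the penalty for disagreement by $m^{1/2-1/p}$, which is exactly the factor gained in Lemma~\ref{lem:noise}.

\paragraph{Main Result for $\ell_p$ Games.}
Theorems~\ref{thm:logit}--\ref{thm:lower} combine as follows. For $p=1$ the two terms of $\Psi_p$ are equal, and for $p=2$ Theorem~\ref{thm:block}(a) applies.

\begin{corollary}
Let $d\ge d_0$ and $0\le\delta\le1/(100n)$. In the worst case over boxes with at most $d$ players, the minimax strong VI-gap under separate $(\epsilon,\delta)$-DP is $\Theta(\Psi_2(d,n\epsilon))$ for bounded operators. For bounded $1$-Lipschitz operators it is $\Theta(\Psi_p(d,n\epsilon))$ if $p\in\{1,2\}$, if $d\le(n\epsilon)^{p/(2p-1)}$, or if the games are required to be interior.
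\end{corollary}

\paragraph{Minimization Is Easier.}
For $p=2$ and large $d$, Theorem~\ref{thm:lower}(a) gives $\Omega((n\epsilon)^{-1/3})$ for smooth interior saddle point problems. Smooth interior minimization has a better rate.

\begin{proposition}\label{prop:min}
In the setting of Theorem~\ref{thm:block}(b), let $p=2$ and $g=\nabla f$ for a convex loss $f$. With $s=\lfloor(n\epsilon/48)^{4/5}\rfloor$, the expected excess population risk and the strong VI-gap are both $O((1+\beta)(n\epsilon)^{-2/5})$.
\end{proposition}

\section{Extension to Vector Actions}\label{sec:vector}
Now let $p=2$, and let player $j$ act in a compact convex set $\cZ_j\subset\R^k$ containing the origin. Put $r_j=\max_{z\in\cZ_j}\|z\|_2$ and normalize as before. Definition~\ref{def:sep} applies with $M_j$ taking values in $\cZ_j$. In particular, a player may correlate the noise in its own $k$ coordinates.

\begin{theorem}\label{thm:vector}
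Let $d\ge4$, $n\epsilon\ge\sqrt k$ and $0<\delta\le1/(100n)$. For bounded operators there is a separately $(\epsilon,\delta)$-DP algorithm with $\Gap=O\big(\Psi_2(d,n\epsilon/\sqrt{k\log(1/\delta)})\big)$. There is a bilinear SSP with at most $d$ players and a $1$-Lipschitz operator on which every separately $(\epsilon,\delta)$-DP algorithm has, for some distribution,
\[
\Gap=\Omega\big(\Psi_2(d,n\epsilon/\sqrt k)\big)=\Omega\bigg(\min\bigg\{\Big(\frac{\sqrt{dk}}{n\epsilon}\Big)^{1/2},\ \Big(\frac{\sqrt k}{n\epsilon}\Big)^{1/3}\bigg\}\bigg).
\]
\end{theorem}

With a mediator, the privacy term is $\tilde O(\sqrt{dk}/n\epsilon)$ \cite{BGM24}. Already for four players, removing the mediator replaces this term by its square root. The proof is in Appendix~\ref{app:vector}.

\appendix

\section{Missing Results from Section~\ref{sec:noise}}\label{app:noise}

\subsection{Proof of Lemma~\ref{lem:noise}}
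We may assume $\varsigma>0$. Since $z_j+\xi_j\in[-r_j,r_j]$, we have $\varsigma\le\|r\|_2\le1$. Let $\bar G=\E G(z+\xi)$. The expression inside the maximum equals
\begin{equation}\label{eq:split}
\ip{G(z+\xi)}\xi+\ip{G(z+\xi)-\bar G}{z-u}+\ip{\bar G-G(z)}{z-u}.
\end{equation}
Let $\xi^{-j}$ be $\xi$ with coordinate $j$ set to zero. Because $\cZ$ is a box, $z+\xi^{-j}\in\cZ$, and
\begin{equation}\label{eq:one}
\|G(z+\xi)-G(z+\xi^{-j})\|_q\le\beta|\xi_j| .
\end{equation}

\emph{First term.} The variable $\xi_j$ is centered and independent of $\xi^{-j}$, so
\begin{equation}\label{eq:corr}
\E\ip{G(z+\xi)}\xi=\sum_j\E\big[\big(G_j(z+\xi)-G_j(z+\xi^{-j})\big)\xi_j\big]\le\beta\varsigma^2 .
\end{equation}

\emph{Second term.} The norm $\dn\cdot$ is Euclidean. The Efron--Stein inequality, \eqref{eq:norms} and \eqref{eq:one} give
\[
\E\dn{G(z+\xi)-\bar G}^2\le\sum_j\E\dn{G(z+\xi)-G(z+\xi^{-j})}^2\le\beta^2\varsigma^2 .
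\]
Since $\wn{z-u}\le2$, the expected maximum of the second term is at most $2\beta\varsigma$.

\emph{Third term.} This term is deterministic. Fix $u\in\cZ$ and $t\in(0,1]$, and let $y=(1-t)(z+\xi)+tu\in\cZ$. Monotonicity gives
\[
\ip{G(y)-G(z)}{(1-t)\xi+t(u-z)}\ge0 .
\]
We have $\E\ip{G(z)}\xi=0$, and the argument for \eqref{eq:corr} gives $\E\ip{G(y)}\xi\le\beta\varsigma^2$. Hence
\[
\E\ip{G(y)-G(z)}{z-u}\le\beta\varsigma^2/t .
\]
Also $\|G(y)-G(z+\xi)\|_q\le2\beta t$. The third term is therefore at most $\beta\varsigma^2/t+4\beta t$, which equals $4\beta\varsigma$ for $t=\varsigma/2$. Adding the three bounds in \eqref{eq:split} proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:release}}
The mean is $a$ by construction. The variance is at most $\mathrm{Var}(\sigma\Lambda)=2\sigma^2$ because clipping is $1$-Lipschitz.

The function $\chi$ is odd, and $\chi'(c)=\Pr[|c+\sigma\Lambda|<r]$ is nonincreasing for $c\ge0$. For $c\ge r$ this derivative is proportional to $e^{-c/\sigma}$, so $r-\chi(c)=\int_c^\infty\chi'=\sigma\chi'(c)$. For $0\le c\le r$,
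\[
\frac1{\chi'(c)}\le\frac1{\chi'(r)}=\frac2{1-e^{-2r/\sigma}}\le2+\frac\sigma r .
\]
Thus, for every $a\in(-r,r)$,
\[
(\chi^{-1})'(a)\le2+\frac\sigma{r-|a|}\le2+2\sigma\,\frac r{r^2-a^2}.
\]
The last fraction is the derivative of $\artanh(a/r)$. Integrating, we see that $\chi^{-1}(a(S))$ has sensitivity at most $2(\epsilon\sigma/4)+2\sigma(\epsilon/4)=\epsilon\sigma$. The release is a post-processing of the Laplace mechanism with scale $\sigma$.\qed

\section{Missing Results from Section~\ref{sec:rates}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:logit}}
We first show that the operator generalizes at a stable point.

\begin{lemma}\label{lem:gen}
Let $g$ be $\beta$-Lipschitz, and let $S\mapsto z_S\in\cZ$ be a deterministic map with $\wn{z_S-z_{S'}}\le\Delta$ for adjacent $S,S'$. Then $\E\dn{G_S(z_S)-G_\cD(z_S)}\le n^{-1/2}+4\beta\Delta$.
\end{lemma}
\begin{proof}
Let $e(z;x)=g(z;x)-G_\cD(z)$, which is $2\beta$-Lipschitz. Let $z^i$ be the output when $x_i$ is replaced by a fixed data point, and let $z^{il}$ be the output when both $x_i$ and $x_l$ are so replaced. Put $e_i=e(z^i;x_i)$ and $e_{il}=e(z^{il};x_i)$. Then
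\[
\dn{e(z_S;x_i)-e_i}\le2\beta\Delta,\qquad\dn{e_i-e_{il}}\le2\beta\Delta,\qquad\E\dn{e_i}^2\le1 .
\]
For $i\ne l$, both $e_i$ and $e_{il}$ have mean zero over $x_i$, while $e_{li}$ does not depend on $x_i$. The same holds with $i$ and $l$ exchanged. In the inner product of $\dn\cdot$ we therefore have
\[
\E\ip{e_i}{e_l}_*=\E\ip{e_i-e_{il}}{e_l-e_{li}}_*\le4\beta^2\Delta^2 .
\]
Hence $\E\dn{\frac1n\sum_ie_i}^2\le1/n+4\beta^2\Delta^2$, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logit}]
The case $\lambda>1$ is trivial, so let $\lambda\le1$. We have
\[
\partial_j\psi(z)=\lambda r_j^{p-2}z_j+\mu\artanh(z_j/r_j),
\]
so $\nabla\psi$ is a homeomorphism from the interior of $\cZ$ onto $\R^d$. Brouwer's theorem, applied to $z\mapsto(\nabla\psi)^{-1}(-G_S(z))$, shows that $z_S$ exists. It is unique by strong monotonicity.

\emph{Privacy Bound:} Let $z$ and $z'$ be the solutions for adjacent $S$ and $S'$. Strong monotonicity of $G_S+\nabla\psi$ gives
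\[
\lambda\wn{z-z'}^2\le\ip{G_{S'}(z')-G_S(z')}{z-z'}\le\frac2n\wn{z-z'} .
\]
Thus $\wn{z-z'}\le\Delta$, and $|z_j-z_j'|\le\epsilon\sigma_j/4$ by \eqref{eq:norms}. Both terms of $\partial_j\psi$ increase with $z_j$, so
\[
\mu\Big|\artanh\frac{z_j}{r_j}-\artanh\frac{z'_j}{r_j}\Big|\le\|G_S(z)-G_{S'}(z')\|_q\le\frac2n+\beta\Delta\le(1+\beta)\Delta=\frac{\mu\epsilon}4 .
\]
Lemma~\ref{lem:release} now applies to every player.

\emph{Utility Bound:} By convexity of $\psi$, every $u\in\cZ$ satisfies
\[
\ip{G_S(z_S)}{z_S-u}=\ip{\nabla\psi(z_S)}{u-z_S}\le\psi(u)\le\frac\lambda2+\mu\|r\|_1\le\frac\lambda2+\mu d^{1-1/p}.
\]
Given $S$, the output is $z_S+\xi$, where $\xi$ satisfies the hypotheses of Lemma~\ref{lem:noise}. By H\"older's inequality,
\[
\varsigma^2\le2\sum_j\sigma_j^2=\frac{32\Delta^2}{\epsilon^2}\sum_jr_j^{2-p}\le\frac{32\Delta^2}{\epsilon^2}\,d^{2-2/p}.
\]
Combining \eqref{eq:cert} for $T=1$ with Lemmas~\ref{lem:noise} and~\ref{lem:gen},
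\[
\Gap\le\frac\lambda2+\mu d^{1-1/p}+\frac2{\sqrt n}+8\beta\Delta+\frac{7\sqrt{32}\,\beta\Delta\,d^{1-1/p}}\epsilon .
\]
Since $(1+\beta)\Delta d^{1-1/p}/\epsilon=2\lambda$ and $n^{-1/2}\le\lambda$, every term is $O(\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}
We begin with the guarantees for a single block.

\begin{lemma}\label{lem:block}
Let $z_0,\dots,z_{s-1}$ be the iterates of one block, and let $\hat z$ be their average.
\begin{enumerate}
\item[(i)] Changing one sample moves $\hat z$ by at most $2/\sqrt s$ in $\wn\cdot$.
\item[(ii)] If $\cK=\cZ$, then $\E\gap(\hat z)\le3/\sqrt s$.
\item[(iii)] If $\cK=\cZ/4$, the operator is $\beta$-Lipschitz and the game is interior, then $\E\cert(z_0,\dots,z_{s-1})\le16(1+\beta)/\sqrt s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $g_t=g(z_t;x_t)$. Taking $u=z_{t-1}$ in the definition of $z_t$ gives
\begin{equation}\label{eq:step}
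\wn{z_t-z_{t-1}}\le\eta\qquad\text{and}\qquad\ip{g_t}{z_t-z_{t-1}}\le0 .
\end{equation}
The changed sample therefore separates two runs by at most $2\eta$. Every other step is the resolvent of a monotone operator and is nonexpansive in $\wn\cdot$. This proves (i).

For $u\in\cK$, the definition of $z_t$ and Young's inequality give
\[
\ip{g_t}{z_{t-1}-u}\le\frac{\wn{z_{t-1}-u}^2-\wn{z_t-u}^2}{2\eta}+\frac\eta2 ,
\]
so $\sum_t\ip{g_t}{z_{t-1}-u}\le\sqrt s$. Let $\bar g_t=\E[g_t\mid x_1,\dots,x_{t-1}]$. Then $\E\ip{\bar g_t-g_t}{z_{t-1}}=0$ and $\E\dn{\sum_t(\bar g_t-g_t)}\le\sqrt s$. Hence
\begin{equation}\label{eq:regret}
\E\max_{u\in\cK}\frac1s\sum_t\ip{\bar g_t}{z_{t-1}-u}\le\frac2{\sqrt s}.
\end{equation}

For (ii), monotonicity and \eqref{eq:step} give, for every $u\in\cZ$,
\[
\ip{g(u;x_t)}{z_{t-1}-u}\le\ip{g(u;x_t)}{z_t-u}+\eta\le\ip{g_t}{z_t-u}+\eta\le\ip{g_t}{z_{t-1}-u}+\eta .
\]
Integrating over $x_t$ yields $\ip{G_\cD(u)}{z_{t-1}-u}\le\ip{\bar g_t}{z_{t-1}-u}+\eta$ for all $u$. Now average over $t$ and apply \eqref{eq:regret}.

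For (iii), \eqref{eq:step} implies $\dn{\bar g_t-G_\cD(z_{t-1})}\le\beta\eta$. The affine function $\ell(u)=\frac1s\sum_t\ip{G_\cD(z_{t-1})}{z_{t-1}-u}$ thus satisfies $\E\max_\cK\ell\le2(1+\beta)/\sqrt s$. Let $z^*\in\cZ/8$ solve \eqref{eq:svi}. By monotonicity, $\ell(z^*)\ge0$. For $u\in\cZ$, the point $u'=\frac78z^*+\frac18u$ lies in $\cK$ and has $\ell(u')\ge\ell(u)/8$. Therefore $\max_\cZ\ell\le8\max_\cK\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
\emph{Privacy Bound:} One sample affects at most one block. By Lemma~\ref{lem:block}(i) and \eqref{eq:norms}, it moves coordinate $j$ of that block's average by at most $2\min\{r_j,\,r_j^{1-p/2}/\sqrt s\}$. There are at least $n/(2s)$ blocks, so $\bar z_j$ has sensitivity at most $\Delta_j$. This proves privacy for variant (a).

In variant (b) we will take $s\le n\epsilon/48$. We have $|2\bar z_j/r_j|\le1/2$, and $\artanh$ is $\frac43$-Lipschitz on $[-\frac12,\frac12]$. So $\artanh(2\bar z_j/r_j)$ has sensitivity at most $8\Delta_j/(3r_j)\le32s/(3n)\le\epsilon/4$, and Lemma~\ref{lem:release} applies.

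\emph{Utility Bound:} Put $w_j=r_j^p$, so that $\sum_jw_j=1$ and
\begin{equation}\label{eq:delta}
\Delta_j^2=\frac{16s^2}{n^2}\,w_j^{2/p}\min\Big\{1,\frac1{sw_j}\Big\}.
\end{equation}
In variant (a), the output $Y$ satisfies
\[
\E\wn{Y-\bar z}^2\le\frac2{\epsilon^2}\sum_jr_j^{p-2}\Delta_j^2=\frac{32s^2}{n^2\epsilon^2}\sum_j\min\Big\{w_j,\frac1s\Big\}\le\frac{32\min\{s^2,sd\}}{n^2\epsilon^2}.
\]
Since $\gap$ is convex and Lipschitz, Lemma~\ref{lem:block}(ii) gives
\[
\Gap\le\frac3{\sqrt s}+\frac{6\min\{s,\sqrt{sd}\}}{n\epsilon}.
\]
Take $s=\lceil n\epsilon/\sqrt d\rceil$ if $d\le(n\epsilon)^{2/3}$, and $s=\lceil(n\epsilon)^{2/3}\rceil$ otherwise. This proves (a).

In variant (b), condition on $S$ and let $\xi=Y-\bar z$. Its coordinates are independent and centered. As $0\le2/p-1\le1$, we have $w^{2/p-1}\min\{1,1/(sw)\}\le s^{1-2/p}$ for all $w>0$. By \eqref{eq:delta},
\begin{equation}\label{eq:varsigma}
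\varsigma^2\le\frac{32}{\epsilon^2}\sum_j\Delta_j^2\le\frac{512\,s^{3-2/p}}{n^2\epsilon^2}.
\end{equation}
For every iterate $z_t$ of every block, $z_t+\xi=z_t+Y-\bar z\in\cZ/4+\cZ/2+\cZ/4=\cZ$. The average of all these shifted iterates is $Y$. Apply \eqref{eq:cert} to the shifted iterates, Lemma~\ref{lem:noise} at each $z_t$, and Lemma~\ref{lem:block}(iii) to each block. The result is
\[
\Gap\le\frac{16(1+\beta)}{\sqrt s}+\frac{7\sqrt{512}\,\beta\,s^{3/2-1/p}}{n\epsilon}.
\]
The choice $s=\lfloor(n\epsilon/48)^{p/(2p-1)}\rfloor$ lies in $[1,n\epsilon/48]$ and proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:min}}
Privacy holds because $s\le n\epsilon/48$. Let $F$ be the population loss. By convexity, $F(\bar z)-\min_\cZ F$ is at most the average certificate of the blocks. Since $F$ is $\beta$-smooth and $\xi$ is centered, $\E[F(\bar z+\xi)\mid S]\le F(\bar z)+\beta\varsigma^2/2$. Lemma~\ref{lem:block}(iii) and \eqref{eq:varsigma} bound the expected excess risk by
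\[
\frac{16(1+\beta)}{\sqrt s}+\frac{256\,\beta s^2}{n^2\epsilon^2}=O\big((1+\beta)(n\epsilon)^{-2/5}\big).
\]
Finally, $\gap(z)\le F(z)-\min_\cZ F$ by convexity.\qed

\section{Lower Bounds for Separately Private SVIs}\label{app:lower}

\subsection{Accuracy Versus Agreement}
We treat $k$-dimensional actions, so that the lemma also serves Theorem~\ref{thm:vector}. Fix $m,k\ge1$ and $b\in(0,1]$. For $\theta=(\theta_1,\dots,\theta_m)$ with $\theta_j\in[-\frac12,\frac12]^k$, a sample $x\sim\cD_\theta$ is generated as follows. Draw $J\in[m]$ uniformly, and then draw independent signs $\tau_1,\dots,\tau_k$ with $\E\tau_l=b\theta_{Jl}$. Let $x\in(\R^k)^m$ equal $\tau/\sqrt k$ in block $J$ and zero elsewhere. Thus $\E x=b\theta/(m\sqrt k)$.

\begin{lemma}\label{lem:agree}
Let $\theta$ be uniform, $S\sim\cD_\theta^n$ and $\delta\le1/(100n)$. Let $W$ and $W'$ be mechanisms with values in the Euclidean ball of radius $4$ in $\R^k$. Suppose that they use independent coins and that $W$ is $(\epsilon,\delta)$-DP. Then, for each $j\in[m]$,
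\[
\E\Big\|W-\frac{\theta_j}{\sqrt k}\Big\|_2+\frac{bn\epsilon}{m\sqrt k}\,\E\|W-W'\|_2\ge\frac1{12}.
\]
\end{lemma}
\begin{proof}
The mean $\phi(\theta)=\E[W\mid\theta]$ is a polynomial in $\theta$. Define
\[
I=\sum_{l=1}^k\E\Big[\Big(\frac14-\theta_{jl}^2\Big)\frac{\partial\phi_l}{\partial\theta_{jl}}\Big].
\]
Integration by parts gives $I=2\,\E\ip{\theta_j}W$. Since $\E\|\theta_j\|_2^2=k/12$ and $\|\theta_j\|_2\le\sqrt k/2$,
\begin{equation}\label{eq:Ilow}
I\ge\sqrt k\Big(\frac16-\E\Big\|W-\frac{\theta_j}{\sqrt k}\Big\|_2\Big).
\end{equation}

Next, let $\tau$ be the signs of a fresh sample conditioned on $J=j$, and let $S^i$ be $S$ with $x_i$ replaced by this sample. Differentiating the law of $S$ gives
\[
I=\frac1m\sum_{i=1}^n\E\ip\zeta{W(S^i)},\qquad\zeta_l=\Big(\frac14-\theta_{jl}^2\Big)\frac{b\tau_l}{1+b\theta_{jl}\tau_l}.
\]
Given $\theta$, the $\zeta_l$ are independent, centered and bounded by $b/2$. They are also independent of $(S,W(S),W'(S))$.

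If $|H|\le B$, applying DP to the positive and negative parts of $H$ shows that, for fixed adjacent datasets,
\[
\E H(W(S^i))\le\E H(W(S))+2\epsilon\,\E|H(W(S))|+2B\delta .
\]
Here we used $e^\epsilon-1\le2\epsilon$. Condition on $\theta$, $S$, $\tau$ and $W'(S)$. This leaves the law of the coins of $W$ unchanged. Apply the inequality with $H(w)=\ip\zeta{w-W'(S)}$ and $B=4b\sqrt k$, and then remove the conditioning. The terms $\ip\zeta{W'(S)}$ and $H(W(S))$ have mean zero, and $\E[\,|\ip\zeta e|\mid\theta\,]\le\frac b2\|e\|_2$ for each fixed $e$. We obtain
\[
I\le\frac{bn}m\Big(\epsilon\,\E\|W-W'\|_2+8\sqrt k\,\delta\Big).
\]
Combine this with \eqref{eq:Ilow} and note that $8n\delta\le1/12$.
\end{proof}

All our instances contain twin players $j$ and $j'$ for each $j\in[m]$. We denote their actions, rescaled to the unit ball, by $y_j$ and $y_j'$. For a parameter $\kappa>0$ define
\[
Q_\kappa=\frac\kappa m\sum_j\|y_j-y'_j\|_2+\frac b{m^{3/2}}\sum_j\Big\|4y_j-\frac{\theta_j}{\sqrt k}\Big\|_2 .
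\]
Consider a separately $(\epsilon,\delta)$-DP algorithm and put $N=n\epsilon/\sqrt k$. For each fixed $\omega$, Lemma~\ref{lem:agree} applies with $W=4y_j$ and $W'=4y_j'$. It gives $\E Q_\kappa=\Omega(\min\{b/\sqrt m,\ \kappa m/(bN)\})$. Choosing $b^2=\kappa m^{3/2}/N$, we conclude that
\begin{equation}\label{eq:Q}
\E Q_\kappa=\Omega\Big(\sqrt{\kappa\sqrt m/N}\Big)\qquad\text{whenever }\kappa m^{3/2}\le N .
\end{equation}
This holds on average over $\theta$, and hence for some $\theta$. It remains to construct games in which $\gap=\Omega(Q_\kappa)$.

\subsection{Proof of Theorem~\ref{thm:lower}}
We use a standard property of random sign matrices, which goes back to \cite{Sch81}.

\begin{fact}\label{fact:embed}
There are universal constants $K\in\mathbb N$ and $C\ge1$ such that for every $m$, with $M=Km$, some $A\in\{\pm1\}^{M\times m}$ satisfies $\|A\|_{2\to2}\le C\sqrt M$ and $\|Ae\|_1\ge\frac M4\|e\|_2$ for all $e\in\R^m$.
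\end{fact}
\begin{proof}
Take independent uniform signs. The spectral bound holds with probability at least $3/4$, for a constant $C$ that does not depend on $K$. For a fixed unit vector $e$, the variables $|(Ae)_i|$ are independent and subgaussian, with mean at least $1/\sqrt3$. So $\|Ae\|_1\ge M/2$ except with probability $e^{-\Omega(M)}$. For large $K$ this holds simultaneously on a $1/(4C)$-net of the sphere of size at most $(12C)^m$. Under the spectral bound, $e\mapsto\|Ae\|_1$ is $CM$-Lipschitz, which extends the estimate to the whole sphere with constant $1/4$.
\end{proof}

Since $\|A\|_{1\to\infty}=1$, the Riesz--Thorin theorem gives $\|A\|_{p\to q}=\|A^\top\|_{p\to q}\le CM^{1/q}$.

Take $k=1$ and $d_0=2K+2$. There are $d_0m$ players, each with radius $\rho=(d_0m)^{-1/p}=\Theta(M^{-1/p})$. Write $z=\rho\,(y,y',u,v)$ with $y,y'\in[-1,1]^m$ and $u,v\in[-1,1]^M$. The variables $y,y'$ minimize and $u,v$ maximize. The operator is the saddle operator, that is, the gradient in $z$ with the sign reversed on the maximizing coordinates.

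\paragraph{Part (a).}
Let
\begin{equation}\label{eq:hard}
f(z;x)=\frac1{M^{1+1/p}}\,u^\top A(y-y')+\frac1M\,v^\top A\Big(\frac{4b}m\,y-x\Big).
\end{equation}
Its saddle operator is affine in $z$. As $4b/(mM)\le4KM^{-1-1/p}$, the linear part has $\ell_p\to\ell_q$ norm
\[
O\big(\rho^{-2}M^{-1-1/p}M^{1/q}\big)=O(1).
\]
The constant part has $\ell_q$ norm $\rho^{-1}M^{-1}\|Ax\|_q=O(1)$, because $Ax\in\{\pm1\}^M$. Dividing $f$ by a universal constant makes the operator $1$-bounded and $1$-Lipschitz. We omit this constant below.

Let $F$ be the population loss under $\cD_\theta$. Its operator vanishes at $\rho(\theta/4,\theta/4,0,0)\in\cZ/8$, so the game is interior. For test points $w=\rho(\theta/4,\theta/4,\tilde u,\tilde v)$, bilinearity gives
\[
\ip{G_\cD(w)}{z-w}=F(y,y',\tilde u,\tilde v)-F(\theta/4,\theta/4,u,v)=F(y,y',\tilde u,\tilde v).
\]
Maximizing over $\tilde u$ and $\tilde v$,
\begin{equation}\label{eq:gaplow}
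\gap(z)\ge\frac{\|A(y-y')\|_1}{M^{1+1/p}}+\frac{b\,\|A(4y-\theta)\|_1}{mM}.
\end{equation}
By Fact~\ref{fact:embed} and $\|e\|_2\ge\|e\|_1/\sqrt m$, the right-hand side is $\Omega(Q_\kappa)$ with $\kappa=m^{1/2-1/p}$. Choose
\[
m=\big\lfloor\min\{d/d_0,\ (n\epsilon)^{p/(2p-1)}\}\big\rfloor\ge1 .
\]
Then $\kappa m^{3/2}=m^{2-1/p}\le n\epsilon$, and \eqref{eq:Q} gives $\Gap=\Omega\big(\sqrt{m^{1-1/p}/n\epsilon}\big)=\Omega(\Psi_p(d,n\epsilon))$.

\paragraph{Part (b).}
For $\nu>0$, let $\varphi$ be a convex function with $\varphi'(t)=\clip_1(t/\nu)$. Replace the first term of \eqref{eq:hard} by $\frac1m\sum_j\varphi(y_j-y_j')$. The gradient of this term in $z$ is continuous and has $\ell_q$ norm at most $\rho^{-1}m^{-1}(2m)^{1/q}=O(1)$. It vanishes when $y=y'$. So the game is still interior, and the test points above still show that $\gap(z)$ is at least the second term of \eqref{eq:gaplow}.

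Now test with the point obtained from $z$ by replacing $y'$ with $(y+y')/2$. Writing $t_j=(y_j-y'_j)/2$, we get
\[
\gap(z)\ge\frac1m\sum_jt_j\varphi'(t_j)\ge\frac1{2m}\sum_j|y_j-y_j'|-\nu .
\]
Averaging the two bounds gives $\gap(z)\ge Q_1/8-\nu$. Take $m=\lfloor\min\{d/d_0,(n\epsilon)^{2/3}\}\rfloor$ and $\nu$ sufficiently small. Then \eqref{eq:Q} gives $\Gap=\Omega(\Psi_2(d,n\epsilon))$.\qed

\section{Missing Results from Section~\ref{sec:vector}}\label{app:vector}
\begin{proof}[Proof of Theorem~\ref{thm:vector}]
\emph{Upper Bound:} Compute $\bar z$ as in Algorithm~\ref{alg:block}(a), with $\wn\cdot=\|\cdot\|_2$. The proofs of Lemma~\ref{lem:block}(i) and (ii) use only that $\cZ$ is a compact convex subset of the unit ball containing the origin. Hence $\bar z_j\in\R^k$ has $\ell_2$ sensitivity at most $\Delta_j=\frac4n\min\{sr_j,\sqrt s\}$. Player $j$ adds Gaussian noise with standard deviation $O(\Delta_j\sqrt{\log(1/\delta)}/\epsilon)$ in each coordinate and projects onto $\cZ_j$. This is $(\epsilon,\delta)$-DP \cite{DR14}. With $N'=n\epsilon/\sqrt{k\log(1/\delta)}$, the calculation for Theorem~\ref{thm:block}(a) gives
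\[
\Gap=O\Big(\frac1{\sqrt s}+\frac{\min\{s,\sqrt{sd}\}}{N'}\Big).
\]
If $N'\ge1$, choose $s$ as in that proof with $N'$ in place of $n\epsilon$. Otherwise the claim is trivial.

\emph{Lower Bound:} Use $4m$ players, each acting in the ball of radius $\rho=(4m)^{-1/2}$ in $\R^k$. Write $z=\rho(y,y',u,v)$, let $x_{(j)}$ denote block $j$ of $x$, and set
\[
f(z;x)=\frac1m\sum_j\ip{u_j}{y_j-y_j'}+\frac1{\sqrt m}\sum_j\Big\langle v_j,\ \frac{4b}m\,y_j-x_{(j)}\Big\rangle .
\]
The linear part of the saddle operator has norm $O(\rho^{-2}/m)=O(1)$, and the constant part has norm $\rho^{-1}m^{-1/2}=2$. As before, we normalize by a universal constant. The test points with $y=y'=\theta/(4\sqrt k)$ give $\gap(z)=\Omega(Q_1)$. With $N=n\epsilon/\sqrt k$ and $m=\lfloor\min\{d/4,N^{2/3}\}\rfloor$, the bound \eqref{eq:Q} yields $\Gap=\Omega(\Psi_2(d,N))$.
\end{proof}

\end{document}
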